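# Circle Criterion and Worst-Case Error Analysis for the One-Step Optimal Estimator of Interconnected Systems with Additional Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks when additional sensors can destabilize the one-step optimal estimator of an interconnected system, in which each subsystem uses only the measurements that arrive without delay. The sensors considered are time-invariant and have finite memory. Their noise and initial state may be correlated with those of the plant, and their internal state is predicted but not corrected. The error covariance is shown to be bounded for all such sensors and all delay sequences if and only if a scaled numerical radius $\nu$ of the plant is below one. Otherwise its worst growth rate is exactly $\nu^2$. For i.i.d. delays on any graph, a semidefinite program bounds the long-run expected error over all additional sensors. This bound is exact when the gains are computed off-line or the communication pattern is fixed. Finally, a stable two-area plant is given whose estimator diverges when each area measures its own previous state.

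**Index Terms**—Interconnected systems, expected error covariance, random delay, circle criterion, numerical radius.

## I. Introduction

Large plants are often monitored area by area, and their instrumentation grows over time. For the Kalman filter this growth is harmless, because a correctly modeled sensor never increases the error covariance. The analysis of packet drops in [2], [3] rests on a similar monotonicity of the Riccati equation.

In an interconnected system (IS), the gain must respect the communication pattern. A common design keeps the exact error covariance and chooses the best sparse gain one step at a time [4], [6], [7]. Conditions for such a design to match the Kalman filter were found in [5]. Another approach replaces the exact covariance by a block-diagonal recursion. For recursions of that kind, small-gain conditions that survive the addition of a sensor were given in [8], and boundedness was characterized by a linear matrix inequality (LMI) in [9]. These results do not cover the estimator that uses the exact covariance.

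Wang, Xiong, Yang and Su [1] derived that estimator for two subsystems that discard randomly delayed measurements. They gave a norm condition for boundedness of the expected error covariance (EEC), studied critical delay probabilities, and noted that general graphs are difficult. Their gain minimizes the trace of the covariance. It also changes the correlation between the subsystem errors, which the plant may then amplify. This raises a question that, to our knowledge, has not been asked: *for which ISs can no additional sensor destabilize the estimator, and how large can the error become?*

In this paper, we answer the question for the finite-memory sensors defined in Section II.

1. Under arbitrary delays, a circle criterion $\nu<1$ is necessary and sufficient (Theorems 1 and 2). It contains the condition of [1], and it improves on block-diagonal Lyapunov tests by a factor of up to two.
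2. Under i.i.d. delays on any graph, a semidefinite program (SDP) bounds the long-run error (Theorem 3). It is exact for off-line gains and for every fixed pattern. For on-line gains under random patterns, only the upper bound is proved.

Block-diagonal multipliers and their necessity are classical in robust control [10]–[12], and the LMI for the numerical radius is due to Ando [13]. Lemma 2 follows the duality argument of Rantzer [14]. In that theory the uncertainty is chosen freely. Here the gain is dictated by the covariance, so the worst case has to be produced by the estimator itself. The sensor constructions that achieve this are the main technical contribution.

***Notations:*** Superscripts denote subsystem blocks, and $A^i$ is the $i$th block row of $A$. The block-diagonal part of $M$ is $\Delta(M)$, and $\operatorname{He}(M)=(M+M^*)/2$. The numerical radius $w(M)$ is the maximum of $|x^*Mx|$ over complex unit vectors. It is a norm, and $w(M)\le\|M\|\le 2w(M)$. For zero-mean random vectors, $a\perp b$ means $\mathbb E(ab^{\mathsf T})=0$, $\|a\|_Q^2=\mathbb E(a^{\mathsf T}Qa)$, and $\|a\|=\|a\|_I$. The span of random vectors is the span of their entries.

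## II. Problem Statement

Consider an IS with $N$ subsystems,

$$x_{t+1}=Ax_t+\omega_t,\qquad y_t^i=C^ix_t^i+\upsilon_t^i, \tag{1}$$

where $x^i_t\in\mathbb R^{n_i}$ and $C=\operatorname{diag}(C^1,\dots,C^N)$. The case $C^i=0$ is allowed. The initial state and the white noises are uncorrelated, with zero means and covariances $\Sigma_0,W,V\succ0$.

Let $\Gamma_t^i\ni i$ be the set of subsystems whose measurements at time $t$ reach subsystem $i$ without delay. The patterns $\Gamma_t=(\Gamma^1_t,\dots,\Gamma^N_t)$ are independent of all noises and initial states. In [1], $N=2$ and the events $\Gamma_t^i=\{i\}$ are independent, with probabilities $\lambda_i$.

**Definition 1.** *Additional sensors* have the form

$$s_{t+1}=Fs_t+Gx_t+\eta_t,\qquad z_t^i=H^ix_t^i+J^is_t+\zeta_t^i,\qquad t\ge1, \tag{2}$$

with $F$ nilpotent. The vectors $(x_0,s_1)$, $(\omega_{t-1},\upsilon_t,\zeta_t)$ and $\eta_t$, $t\geq1$, have zero means and are mutually uncorrelated. Their covariances do not depend on $t$, and that of $(\omega_{t-1},\upsilon_t,\zeta_t)$ is positive definite. The sensors are *local* if $s_t$ splits into $N$ parts for which $F$, $G$ and $J$ are block diagonal. They are *lag-one* if $s_t=x_{t-1}$ and all $H^i=0$.

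The output $z^i_t$ is transmitted together with $y_t^i$. Starting from $\hat x_{0|0}=0$ and $\hat s_1=0$, the estimator is

$$\begin{aligned}
\hat x_{t|t-1}&=A\hat x_{t-1|t-1},\qquad \hat s_{t+1}=F\hat s_t+G\hat x_{t|t},\\
\hat x^i_{t|t}&=\hat x^i_{t|t-1}+\sum_{j\in\Gamma_t^i}K_t^{ij}\begin{bmatrix}\phi_t^j\\ \psi_t^j\end{bmatrix},
\end{aligned} \tag{3}$$

where $\phi_t^j=y_t^j-C^j\hat x^j_{t|t-1}$ and $\psi_t^j=z_t^j-H^j\hat x^j_{t|t-1}-J^j\hat s_t$. Define

$$e_t=x_t-\hat x_{t|t},\qquad \bar e_t=Ae_{t-1}+\omega_{t-1},\qquad P_t=\mathbb E(e_te_t^{\mathsf T}\mid\Gamma_1,\dots,\Gamma_t).$$

The gains at time $t$ minimize $\operatorname{tr}P_t$. Without additional sensors, this is the estimator of [1].

**Remark 1.** In (3), $s_t$ is treated as one more subsystem that receives no measurement. For lag-one sensors this convention is immaterial. Split $\zeta_t$ into two uncorrelated parts, one uncorrelated with $\upsilon_t$ and the other with $\omega_{t-1}$. Append $J^ix_{t-1}$ plus the first part to the state of subsystem $i$, and regard the second part as measurement noise. The result is an IS of the form (1). The appended coordinates do not drive the dynamics, so correcting them has no effect.

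For a pair $\alpha=(i_\alpha,\Gamma_\alpha)$ with $i_\alpha\in\Gamma_\alpha\subseteq\{1,\dots,N\}$, let $e_t^\alpha$ be the residual of $\bar e_t^{\,i_\alpha}$ after orthogonal projection onto $\operatorname{span}\{\phi^j_t,\psi^j_t:j\in\Gamma_\alpha\}$. Moments are conditional on the past patterns.

**Lemma 1.** One has $e_t^i=e_t^\alpha$ for $\alpha=(i,\Gamma_t^i)$. For all pairs $\alpha,\beta$,

$$e_t^\alpha\perp \bar e_t^{\,i_\beta}-e_t^\beta\quad\text{if }\Gamma_\beta\subseteq\Gamma_\alpha,\qquad e_t^\alpha\perp\phi_t^j\quad\text{if }j\in\Gamma_\alpha, \tag{4}$$

and $\|C^{i_\alpha}e_t^\alpha\|^2\le\operatorname{tr}V$.

*Proof:* The trace separates over the block rows of the gain, and each row solves a least-squares problem. This gives the first claim, and (4) is the orthogonality principle. Since $C^i\bar e_t^i=\phi_t^i-\upsilon_t^i$, the vector $C^{i_\alpha}e^\alpha_t$ is the residual of $-\upsilon_t^{i_\alpha}$. ∎

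## III. Circle Criterion for Arbitrary Delays

In this section, the largest growth rate that additional sensors can cause is determined.

Let $T=\operatorname{diag}(T^1,\dots,T^N)$, where the $q_i$ columns of $T^i$ form an orthonormal basis of $\ker C^i$. We assume $q=\sum q_i\ge1$, since otherwise $P_t$ is bounded by Lemma 1. Let $\mathcal D$ be the set of real block-diagonal matrices with blocks of size $q_i\times n_i$. Define

$$\nu=\inf\Big\{w\big(R^{-1/2}DATR^{-1/2}\big):\ D\in\mathcal D,\ R=\operatorname{He}(DT)\succ0\Big\}. \tag{5}$$

**Lemma 2.** For $r>0$, the following are equivalent.

(i) $\nu<r$.

(ii) Some $D\in\mathcal D$ satisfies $\operatorname{He}\big(D(rI-\mu A)T\big)\succ0$ for all complex $\mu$ with $|\mu|=1$.

(iii) Some $D\in\mathcal D$ and symmetric $Q$ satisfy

$$\begin{bmatrix}Q&-(DAT)^{\mathsf T}\\-DAT&2r\operatorname{He}(DT)-Q\end{bmatrix}\succ0. \tag{6}$$

(iv) There are no real matrices $X\ne0$ and $U$, with $U$ orthogonal, such that

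$$CX=0,\qquad \Delta\big(XUX^{\mathsf T}A^{\mathsf T}-rXX^{\mathsf T}\big)=0. \tag{7}$$

*Proof:* See appendix.

Condition (ii) is a circle criterion, and (iii) computes $\nu$ by bisection.

**Theorem 1.** For every $r>\nu$ there is a constant $c$, depending only on $A,C,W,V$ and $r$, such that

$$\operatorname{tr}P_t\le c\Big(r^{2t}\operatorname{tr}\Sigma_0+\sum_{k=0}^{t-1}r^{2k}\Big),\qquad t\ge1,$$

for all additional sensors and all sequences of patterns.

*Proof:* See appendix.

**Theorem 2.** Let $1\le r\le\nu$, and let $\Sigma_0,W,V\succ0$ be arbitrary. There are additional sensors, a number $\varepsilon>0$ and a nonzero matrix $\Pi\succeq0$ such that, for every $t\ge1$,

$$P_t=\varepsilon\Big(I+\Pi\sum_{k=0}^{t-1}r^{2k}\Big) \tag{8}$$

whenever all transmissions up to time $t$ are delayed. If $r<\nu$, the sensors can be chosen local.

*Proof:* See appendix.

**Corollary 1.** The sequence $P_t$ is bounded for all additional sensors and all sequences of patterns if and only if $\nu<1$. If $\nu\ge1$, the maximum of $\limsup_t(\operatorname{tr}P_t)^{1/t}$ over these choices equals $\nu^2$.

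*Proof:* Let $r\downarrow\nu$ in Theorem 1, and take $r=\nu$ in Theorem 2. ∎

For comparison, let $\kappa$ be the infimum of $\|S(I-LC)AS^{-1}\|$ over block-diagonal $L$ and nonsingular block-diagonal $S$. Thus $\kappa<1$ says that some constant local gain has a block-diagonal quadratic Lyapunov function.

**Corollary 2.** One has $\nu\le\|AT\|$ and $\kappa/2\le\nu\le\kappa$. The constant $1/2$ is attained.

*Proof:* See appendix.

**Remark 2.** Theorem 2 of [1] requires a convex combination of four minima of $\|A-AXC\|^2$, one for each pattern of $X$, to be less than one. Since $(A-AXC)T=AT$, that condition implies $\|AT\|<1$. It is therefore a special case of $\nu<1$, whatever the delay probabilities are.

## IV. Worst-Case Analysis of Expected Error Covariance

In this section, the patterns are i.i.d. with an arbitrary distribution. Averaging over one pattern is written $\mathbb E_\Gamma$, and the EEC is $\mathbb E(e_te_t^{\mathsf T})$.

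We call the estimator above *on-line*. Its *off-line* version uses gains that depend only on $t$ and $\Gamma_t$ and minimize the trace of the EEC. It corresponds to the auxiliary recursion $Y_{t+1}=g_{\lambda_1\lambda_2}(Y_t)$ of [1]. Lemma 1 holds for it with moments averaged over the past patterns. We call $\Sigma_0$ an *equilibrium* if the off-line EEC equals $\Sigma_0$ at all times.

Let $\alpha,\beta$ range over the pairs with $\Pr(\Gamma_t^{i_\alpha}=\Gamma_\alpha)>0$. For a family $(b^\alpha)$ and a pattern $\Gamma$, let $b^\Gamma$ be the stack of the vectors $b^{(i,\Gamma^i)}$, $i=1,\dots,N$.

Let $\mathcal C$ be the set of joint covariances of random vectors $(e^\circ,\omega,\upsilon,(e^\alpha))$ such that

- $e^\circ,\omega,\upsilon$ are uncorrelated, $\operatorname{cov}\omega=W$ and $\operatorname{cov}\upsilon=V$;
- (4) holds with $\bar e=Ae^\circ+\omega$ and $\phi=C\bar e+\upsilon$;
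- $\operatorname{cov}e^\circ=\mathbb E_\Gamma\operatorname{cov}e^\Gamma$.

These constraints are linear in the joint covariance, so

$$p^*=\sup_{\mathcal C}\ \operatorname{tr}\operatorname{cov}e^\circ \tag{9}$$

is the value of an SDP. For $a\in\mathbb R^q$ and $b^\alpha\in\mathbb R^{q_{i_\alpha}}$, define the quadratic form

$$\begin{aligned}
\Phi(a,b)={}&a^{\mathsf T}Qa-\mathbb E_\Gamma\big[(b^\Gamma)^{\mathsf T}Qb^\Gamma\big]
+2\sum_{\Gamma_\beta\subseteq\Gamma_\alpha}(b^\alpha)^{\mathsf T}D_{\alpha\beta}\big(T^{i_\beta}b^\beta-A^{i_\beta}Ta\big)\\
&+2\sum_\alpha\sum_{j\in\Gamma_\alpha}(b^\alpha)^{\mathsf T}L_{\alpha j}C^jA^jTa .
\end{aligned} \tag{10}$$

**Theorem 3.** For i.i.d. patterns, the following hold.

1. The supremum of the traces of all equilibria, over all lag-one sensors, equals $p^*$.
2. One has $p^*<\infty$ if and only if $\Phi$ is positive definite for some symmetric $Q$ and some $D_{\alpha\beta}$, $L_{\alpha j}$.
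3. If $p^*<\infty$, then for all additional sensors the on-line and off-line EECs are bounded, and both satisfy

$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\operatorname{tr}\mathbb E(e_ke_k^{\mathsf T})\le p^*.$$

*Proof:* See appendix.

**Remark 3 (Large-scale ISs).** If subsystem $i$ has $d_i$ unreliable incoming links, there are at most $\sum_i2^{d_i}$ pairs. For a fixed pattern the two estimators coincide. Hence $p^*$ is the exact worst long-run error, over sensors and initial covariances, for any block sparsity pattern of the gain that contains the diagonal. If all transmissions are always delayed, the condition in part 2 reduces to (6) with $r=1$.

For the two-subsystem model of [1], let $\Lambda(Q)$ multiply the $i$th diagonal block of $Q$ by $\lambda_i$ and the off-diagonal blocks by $\lambda_1\lambda_2$.

**Corollary 3.** Let $N=2$, with independent delays of probabilities $\lambda_1,\lambda_2$. Suppose that some symmetric $S,Q$ and $D\in\mathcal D$ satisfy

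$$T^{\mathsf T}A^{\mathsf T}SAT\prec Q\prec T^{\mathsf T}ST,\qquad
\begin{bmatrix}S&-D^{\mathsf T}\\-D&2\operatorname{He}(DT)-\Lambda(Q)\end{bmatrix}\succ0. \tag{11}$$

Then the EEC is bounded for all additional sensors, at these and all smaller delay probabilities. If instead $\lambda_1\lambda_2\nu^2>1$, some local sensors make the on-line EEC unbounded.

*Proof:* See appendix.

## V. Application to a Two-Area System

In this section, the results are illustrated in closed form. Take two scalar subsystems with $C=0$, $W=1.64I$, diagonal $\Sigma_0$, and

$$A=\begin{bmatrix}0.8&1.2\\-1.2&-0.8\end{bmatrix}.$$

Both areas are stable, and $A$ has spectral radius $\sqrt{0.8}$. Without sensors, the error is therefore bounded.

For $\mu=e^{\mathrm i\theta}$, the eigenvalues of $\operatorname{He}(\mu A)$ are $\pm(0.64\cos^2\theta+1.44\sin^2\theta)^{1/2}$, so $\nu\le1.2$. The matrices $X=I$ and $U=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ satisfy (7) with $r=1.2$. Hence $\nu=1.2$.

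***Case 1 (destabilizing sensors):*** Let each area measure its previous state, $z^i_t=x^i_{t-1}+\zeta_t^i$. Let $\omega^i_{t-1}=A^{ii}\zeta^i_t+n_t^i$, where the $\zeta_t^i$ and $n_t^i$ have unit variance and are uncorrelated with each other and with $\upsilon_t$. For $j\ne i$,

$$\psi_t^i=e^i_{t-1}+\zeta^i_t,\qquad \bar e_t^i=A^{ii}\psi_t^i+A^{ij}e^j_{t-1}+n_t^i .$$

Suppose that $e^1_{t-1}\perp e^2_{t-1}$, with variances $p^1_{t-1},p^2_{t-1}$. The correction removes $A^{ii}\psi_t^i$. If $\psi_t^j$ arrives, it also replaces $e^j_{t-1}$ by its residual against $\psi^j_t$. In both cases $e_t^i$ depends only on $(e^j_{t-1},\zeta^j_t,n_t^i)$, so $e^1_t\perp e^2_t$ and

$$p_t^i=\begin{cases}1+1.44\,p^j_{t-1}&\text{with probability }\lambda_i,\\ 1+1.44\,p^j_{t-1}/(1+p^j_{t-1})&\text{otherwise.}\end{cases}$$

Thus $\mathbb Ep_t^i-1.44\lambda_i\mathbb Ep^j_{t-1}\in[1,2.44]$. The EEC is bounded if and only if $\sqrt{\lambda_1\lambda_2}<25/36$.

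By Remark 1, this is a stable four-state IS of the form used in [1], on which the zero gain has bounded error. The trace-optimal gain is therefore not optimal in the matrix order, and the matrix-order comparisons of [1] are not used in this paper.

***Case 2 (delay probabilities that are safe for all sensors):*** Take $\lambda_1=\lambda_2=0.6$ and

$$S=\begin{bmatrix}1.4&1\\1&1.4\end{bmatrix},\qquad Q=\begin{bmatrix}1&0.61\\0.61&1\end{bmatrix},\qquad D=0.47I.$$

All blocks in (11) have eigenvectors $(1,1)$ and $(1,-1)$, with the following eigenvalues.

| Eigenvector | $A^{\mathsf T}SA$ | $Q$ | $S$ | $2D-\Lambda(Q)$ |
|---|---|---|---|---|
| $(1,1)$ | 1.6 | 1.61 | 2.4 | 0.1204 |
| $(1,-1)$ | 0.384 | 0.39 | 0.4 | 0.5596 |

In each row, the product of the last two entries exceeds $0.47^2=0.2209$, so (11) holds. For a common delay probability $\lambda$, no additional sensor destabilizes the estimator if $\lambda\le0.6$. The sensors of Case 1 do so if $\lambda\ge25/36\approx0.694$.

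## VI. Conclusion

For the sensors of Definition 1, the number $\nu$ decides whether the one-step optimal estimator can be destabilized under arbitrary delays, and it gives the worst growth rate. Under i.i.d. delays, an SDP bounds the long-run error, exactly so for off-line gains and for fixed patterns.

The destabilizing sensors use chosen noise correlations and initial statistics. It remains open whether sensors with independent noise reach the same rate in general. The exact region of safe delay probabilities for the on-line estimator is also open.

## References

[1] Y. Wang, J. Xiong, Z. Yang, and R. Su, "Optimal estimator design and properties analysis for interconnected systems with asymmetric information structure," arXiv:2105.10299.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

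[3] X. Liu and A. Goldsmith, "Kalman filtering with partial observation losses," *Proc. IEEE Conf. Decision and Control*, 2004.

[4] T. Zhou, "Coordinated one-step optimal distributed state prediction for a networked dynamical system," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] T. Zhou, "On the controllability and observability of networked dynamic systems," arXiv:1401.4335.

[6] D. Viegas, P. Batista, P. Oliveira, and C. Silvestre, "Discrete-time distributed Kalman filter design for formations of autonomous vehicles," *Control Eng. Pract.*, vol. 75, 2018.

[7] Y. Wang, J. Xiong, and D. W. C. Ho, "Distributed LMMSE estimation for large-scale systems based on local information," *IEEE Trans. Cybern.*, vol. 52, 2022.

[8] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," arXiv:1507.06820.

[9] Z. Hu, B. Chen, J. Wang, D. W. C. Ho, W.-A. Zhang, and L. Yu, "Stability analysis of distributed estimators for large-scale interconnected systems: Time-varying and time-invariant cases," arXiv:2411.06380.

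[10] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[11] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[12] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[13] T. Ando, "Structure of operators with numerical radius one," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

## Appendix

We use the following separation fact twice. If a linear space of symmetric matrices contains no positive definite matrix, then some nonzero positive semidefinite matrix is orthogonal to it.

### A. The proof of Lemma 2

(i)⇔(ii). Averaging (ii) over $\mu=\pm1$ gives $\operatorname{He}(DT)\succ0$. Moreover, $w(B)<r$ if and only if $rI-\operatorname{He}(\mu B)\succ0$ for all $|\mu|=1$.

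(iii)⇒(ii). The Hermitian form of (6) at $(a,b)$ is

$$a^*Qa-b^*Qb+2\operatorname{Re}\,b^*D(rTb-ATa). \tag{12}$$

Take $a=\mu b$.

(ii)⇒(iv). Suppose that (7) holds, and write $X=TY$ with $Y\neq0$. Since $T$ and $D$ are block diagonal, (7) gives

$$\operatorname{tr}\big[(YU)^{\mathsf T}D(rTYU-ATY)\big]=0.$$

Evaluate this trace in an orthonormal eigenbasis $Uv_k=\bar\mu_kv_k$, and put $b_k=YUv_k$. Then $\sum_kb_k^*D(rI-\mu_kA)Tb_k=0$. Some $b_k$ is nonzero, which contradicts (ii).

(iv)⇒(iii). Suppose that (6) is infeasible. Separation gives a nonzero matrix $\left[\begin{smallmatrix}Y_0\\Y_1\end{smallmatrix}\right]\left[\begin{smallmatrix}Y_0\\Y_1\end{smallmatrix}\right]^{\mathsf T}$ orthogonal to all matrices of the form in (6). Varying $Q$ gives $Y_0Y_0^{\mathsf T}=Y_1Y_1^{\mathsf T}$. Hence $Y_0\ne0$ and $Y_1=Y_0U$ with $U$ orthogonal. Varying $D$ gives $\Delta\big((rTY_1-ATY_0)Y_1^{\mathsf T}\big)=0$. Thus $X=TY_0$ satisfies (7). ∎

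### B. The proof of Theorem 1

Fix the patterns, and write $e_t=T\xi_t+d_t$ with $\xi_t=T^{\mathsf T}e_t$. Then $d_t=C^\dagger Ce_t$, where $C^\dagger$ is the pseudoinverse. By Lemma 1, $\|d_t\|$ is bounded for $t\ge1$ in terms of $C$ and $V$. For $t\ge2$,

$$T\xi_t-AT\xi_{t-1}=(e_t-\bar e_t)+\varrho_t,\qquad \varrho_t=Ad_{t-1}+\omega_{t-1}-d_t,$$

where $\|\varrho_t\|\le c_1$ and $c_1$ depends only on $A,C,W,V$.

Take $Q,D$ satisfying (6), and let $\delta>0$ be the smallest eigenvalue of that matrix. By (4) with $\alpha=\beta$, one has $\mathbb E[\xi_t^{\mathsf T}D(e_t-\bar e_t)]=0$. Applying (12) to $(r\xi_{t-1},\xi_t)$ and taking expectations gives

$$\|\xi_t\|_Q^2\le r^2\|\xi_{t-1}\|_Q^2+2rc_1\|D\|\|\xi_t\|-\delta\|\xi_t\|^2\le r^2\|\xi_{t-1}\|_Q^2+\frac{r^2c_1^2\|D\|^2}{\delta}.$$

Iterate this inequality, using $Q\succ0$ and $\|\xi_1\|^2\le\|\bar e_1\|^2\le\|A\|^2\operatorname{tr}\Sigma_0+\operatorname{tr}W$. The claim follows from $\operatorname{tr}P_t=\|\xi_t\|^2+\|d_t\|^2$. ∎

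### C. The proof of Theorem 2

We first find an observable pair $(X,U)$ with $X\ne0$, and a matrix $Z\succ0$, such that

$$CX=0,\qquad UZU^{\mathsf T}=Z,\qquad \Delta\big(XUZX^{\mathsf T}A^{\mathsf T}-rXZX^{\mathsf T}\big)=0. \tag{13}$$

**(Step 1: a solution for $r\le\nu$.)** Lemma 2 gives a solution $(X_0,U_0)$ of (7). Let the columns of $O$ be an orthonormal basis of the orthogonal complement of its unobservable subspace. Both subspaces are invariant under the orthogonal matrix $U_0$. Put $X=X_0O$ and $U=O^{\mathsf T}U_0O$. Then $(X,U)$ is observable, $U$ is orthogonal, and

$$X_0=XO^{\mathsf T},\qquad O^{\mathsf T}U_0=UO^{\mathsf T}. \tag{14}$$

Hence (13) holds with $Z=I$.

**(Step 2: a block-diagonal solution for $r<\nu$.)** Put $\tau=2r/(r+\nu)\in(0,1)$ and $A_\tau=\tau A+(1-\tau)\Delta(A)$. We claim that the number (5) for $A_\tau$ is at least $r$.

Otherwise some $B=R^{-1/2}DATR^{-1/2}$ has $w(B_\tau)<r$, where $B_\tau=\tau B+(1-\tau)\Delta(B)$. Diagonal blocks are compressions, so $w(\Delta(B))=w(\Delta(B_\tau))\le w(B_\tau)$. Therefore $w(B)<(2-\tau)r/\tau=\nu$, contradicting (5).

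Lemma 2 now gives a solution $(X_0,U_0)$ of (7) for $A_\tau$. Apply the reduction of Step 1 to each block row $(X_0^i,U_0)$ separately. This yields $O_i$ and observable pairs $(X_i,U_i)$, which are empty if $X_0^i=0$. Set

$$X=\operatorname{diag}(X_i),\quad U=\operatorname{diag}(U_i),\quad O=[O_1\ \cdots\ O_N],\quad Z=\tau O^{\mathsf T}O+(1-\tau)I.$$

Then $CX=0$, $Z\succ0$ and (14) hold, and hence $UZU^{\mathsf T}=Z$. With $M=X_0U_0X_0^{\mathsf T}$, one has

$$XUZX^{\mathsf T}=\tau M+(1-\tau)\Delta(M),\qquad \Delta(XZX^{\mathsf T})=\Delta(X_0X_0^{\mathsf T}).$$

Thus $\Delta(XUZX^{\mathsf T}A^{\mathsf T})=\Delta(MA_\tau^{\mathsf T})=r\Delta(XZX^{\mathsf T})$, which is (13).

**(Step 3: the sensors.)** By observability, choose $G$ such that $F=rU-GX$ is nilpotent. In the case of Step 2, do so block by block. Scale $Z$ so that $Z\succ GG^{\mathsf T}$, and put $\Pi=XZX^{\mathsf T}\ne0$. In (2), take

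$$z_t=x_t-Xs_t+\zeta_t$$

and the second moments

$$\begin{gathered}
\operatorname{cov}\zeta_t=\varepsilon I,\qquad \mathbb E(\zeta_t\omega_{t-1}^{\mathsf T})=\varepsilon(XGA^{\mathsf T}-\Pi-I),\qquad \mathbb E(\zeta_t\upsilon_t^{\mathsf T})=\varepsilon C^{\mathsf T},\\
\operatorname{cov}\eta_t=\varepsilon(Z-GG^{\mathsf T}),\qquad \operatorname{cov}s_1=\varepsilon Z,\qquad \mathbb E(s_1x_0^{\mathsf T})=\varepsilon G.
\end{gathered}$$

The covariances of $(\omega_{t-1},\upsilon_t,\zeta_t)$ and $(x_0,s_1)$ have Schur complements $\varepsilon I-O(\varepsilon^2)$ and $\varepsilon Z-O(\varepsilon^2)$. They are therefore positive definite for small $\varepsilon$. In the case of Step 2, the sensors are local.

**(Step 4: the error.)** Let all transmissions be delayed. Put $\sigma_t=s_t-\hat s_t$ and $c_t=\sum_{k=0}^{t-1}r^{2k}$, so that $c_0=0$ and $c_t=r^2c_{t-1}+1$. We prove by induction that

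$$\operatorname{cov}\sigma_t=\varepsilon c_tZ,\qquad \mathbb E(\sigma_te_{t-1}^{\mathsf T})=\varepsilon\big(rc_{t-1}UZX^{\mathsf T}+G\big). \tag{15}$$

This holds at $t=1$. Assume it at $t$, and let $g=X\sigma_t-\zeta_t=\bar e_t-\psi_t$. Then

$$\operatorname{cov}g=\varepsilon(c_t\Pi+I),\qquad \mathbb E(g\bar e_t^{\mathsf T})=\varepsilon\big(rc_{t-1}XUZX^{\mathsf T}A^{\mathsf T}+\Pi+I\big).$$

Subtracting, and then using $\Pi C^{\mathsf T}=0$, gives

$$\begin{aligned}
\mathbb E(g\psi_t^{\mathsf T})&=\varepsilon rc_{t-1}\big(XUZX^{\mathsf T}A^{\mathsf T}-r\Pi\big),\\
\mathbb E(g\phi_t^{\mathsf T})&=\mathbb E(g\bar e_t^{\mathsf T})C^{\mathsf T}-\varepsilon C^{\mathsf T}=\mathbb E(g\psi_t^{\mathsf T})C^{\mathsf T}.
\end{aligned}$$

By (13), both matrices have zero diagonal blocks. So $g^i\perp(\phi^i_t,\psi_t^i)$, while $\bar e_t^i-g^i=\psi_t^i$. Lemma 1 gives $e_t=g$, which proves (8) at time $t$. Finally,

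$$\sigma_{t+1}=F\sigma_t+Ge_t+\eta_t=rU\sigma_t-G\zeta_t+\eta_t .$$

The last three terms are uncorrelated, and (15) follows at $t+1$. ∎

### D. The proof of Corollary 2

The choice $D=T^{\mathsf T}$ gives $\nu\le\|AT\|$. For $D=T^{\mathsf T}S^{\mathsf T}S(I-LC)$, the matrix in (5) is the compression of $S(I-LC)AS^{-1}$ by the isometry $STR^{-1/2}$. Hence $\nu\le\kappa$.

Conversely, take $D,R$ as in (5), and put $B=R^{-1/2}DATR^{-1/2}$ and $\tilde D=(DT)^{-1}D$. Since $I-T\tilde D$ vanishes on $\ker C$, it equals $LC$ for a block-diagonal $L$. Choose a block-diagonal $S$ with $S^{\mathsf T}S=\tilde D^{\mathsf T}R\tilde D+mC^{\mathsf T}C$.

If $x=Ta+x'$ with $\tilde Dx'=0$, then

$$|Sx|^2=a^{\mathsf T}Ra+m|Cx'|^2,\qquad |S(I-LC)Ax|=|R^{1/2}\tilde DAx|.$$

The matrix $C$ is injective on $\ker\tilde D$. Letting $m\to\infty$ therefore gives

$$\kappa\le\|R^{1/2}\tilde DATR^{-1/2}\|=\|(R^{-1/2}DTR^{-1/2})^{-1}B\|\le\|B\|\le2w(B),$$

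because the inverted matrix is the identity plus a skew-symmetric matrix.

For two scalar subsystems with $C=0$ and $A=\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$, the scaled norms are $(2+s^2+s^{-2})^{1/2}$, $s\neq0$. Hence $\kappa=2$, while $\nu\le w(A)=1$. ∎

### E. The proof of Theorem 3

All moments here are averaged over the past patterns. Then (4) and the bound in Lemma 1 hold for both estimators.

**(Step 1: a positive definite $\Phi$ bounds the EEC.)** Setting $b=0$ shows $Q\succ0$. Hence $\Phi\ge\delta(a^{\mathsf T}Qa+|b|^2)$ for some $\delta\in(0,1)$. For $t\ge2$, substitute $a=\xi_{t-1}=T^{\mathsf T}e_{t-1}$ and $b^\alpha=(T^{i_\alpha})^{\mathsf T}e_t^\alpha$.

As in Appendix B, $T^{i_\beta}b^\beta-A^{i_\beta}Ta$ equals $e_t^\beta-\bar e_t^{\,i_\beta}$, and $C^jA^jTa$ equals $\phi_t^j$, up to terms whose norms are bounded in terms of $A,C,W,V$. By (4), the two sums in (10) have total expectation at most $c\|b\|$ for a constant $c$. Since $\Gamma_t$ is independent of $(e_t^\alpha)$, one has $\mathbb E_\Gamma\|b^\Gamma\|_Q^2=\|\xi_t\|_Q^2$. Thus

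$$\|\xi_t\|_Q^2\le(1-\delta)\|\xi_{t-1}\|_Q^2+\frac{c^2}{4\delta}. \tag{16}$$

The constants do not depend on the sensors or on $\Sigma_0$. So every EEC is bounded, and all equilibria have a common bound. This step remains valid if pairs of probability zero are included.

**(Step 2: $\mathcal C$ has a positive definite element.)** Let $\tilde\omega$ be the residual of $\omega$ against $C\omega+\upsilon$, with covariance $\tilde W\succ0$. For each subset $\mathcal S\subseteq\{1,\dots,N\}$, take a new uncorrelated vector $g_{\mathcal S}$ of covariance $2^{-N}\tilde W$. Let $\bar g$ be their average, and put

$$f_{\mathcal S}=2^{-N}\tilde\omega+g_{\mathcal S}-\bar g,\qquad e^\alpha=\sum_{\mathcal S\supseteq\Gamma_\alpha}f_{\mathcal S}^{\,i_\alpha}.$$

Take $e^\circ$ uncorrelated with everything else, with covariance $\mathbb E_\Gamma\operatorname{cov}e^\Gamma$.

The $f_{\mathcal S}$ are mutually uncorrelated and sum to $\tilde\omega$. They are also uncorrelated with $\phi$ and $\bar e-\tilde\omega$. The vector $\bar e^{\,i_\beta}-e^\beta$ contains only those $f_{\mathcal S}$ with $\mathcal S\not\supseteq\Gamma_\beta$, so (4) holds.

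The entries of the $f_{\mathcal S}$ with $\mathcal S\ne\emptyset$ are linearly independent modulo $(\omega,\upsilon)$. Summation over supersets is an invertible triangular map, so the same is true of the $e^\alpha$. Hence $\operatorname{cov}e^\circ\succ0$, and the joint covariance is positive definite.

**(Step 3: each positive definite element gives an equilibrium.)** Take such an element. Put $u^\alpha=\bar e^{\,i_\alpha}-e^\alpha$ and $\mathcal Y_j=\operatorname{span}\{e^\beta:j\in\Gamma_\beta\}$. By linear independence,

$$\bigcap_{j\in\Gamma_\alpha}\mathcal Y_j=\operatorname{span}\{e^\beta:\Gamma_\beta\supseteq\Gamma_\alpha\}.$$

By (4), $u^\alpha$ is orthogonal to this intersection. In finite dimension, the orthogonal complement of an intersection is the sum of the complements. Hence

$$u^\alpha=\sum_{j\in\Gamma_\alpha}\pi^{\alpha j},\qquad \pi^{\alpha j}\perp\mathcal Y_j. \tag{17}$$

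As in additive secret sharing, take new uncorrelated vectors $g^{\alpha j}$ of identity covariance. Add to $\pi^{\alpha j}$ the difference between $g^{\alpha j}$ and its average over $j\in\Gamma_\alpha$. This preserves (17).

The entries of the $\pi^{\alpha j}$ are now linearly independent modulo $(e^\circ,\omega,\upsilon)$. Indeed, suppose that $\sum c_{\alpha j}^{\mathsf T}\pi^{\alpha j}$ lies in the span of those three vectors. The added terms force $c_{\alpha j}=c_\alpha$. Then $\sum c_\alpha^{\mathsf T}e^\alpha$ lies in the same span, so all $c_\alpha=0$.

Let $\psi^j$ be the stack of the $\pi^{\alpha j}$ with $j\in\Gamma_\alpha$, and write $\psi^j=J^je^\circ+\zeta^j$ with $\zeta^j\perp e^\circ$. By the independence just shown, $\operatorname{cov}(\omega,\upsilon,\zeta)\succ0$. These data define lag-one sensors.

By (4) and (17), $e^\alpha$ is the residual of $\bar e^{\,i_\alpha}$ against $\{\phi^j,\psi^j:j\in\Gamma_\alpha\}$. So for the off-line estimator, $\operatorname{cov}e_{t-1}=\operatorname{cov}e^\circ$ implies

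$$\operatorname{cov}e_t=\mathbb E_\Gamma\operatorname{cov}e^\Gamma=\operatorname{cov}e^\circ.$$

Thus $\Sigma_0=\operatorname{cov}e^\circ$ is an equilibrium.

By Step 2 and convexity, positive definite elements are dense in $\mathcal C$. Conversely, at any equilibrium the covariance of $(e_0,\omega_0,\upsilon_1,(e_1^\alpha))$ lies in $\mathcal C$. This proves part 1.

**(Step 4: parts 2 and 3.)** If some $\Phi$ is positive definite, then $p^*<\infty$ by Step 1 and part 1.

Otherwise, separation gives a nonzero random vector $(a,b)$ with $\mathbb E\Phi(a,b)=0$ for all $Q,D_{\alpha\beta},L_{\alpha j}$. Then $e^\circ=Ta$, $e^\alpha=T^{i_\alpha}b^\alpha$ and $\omega=\upsilon=0$ satisfy the constraints of $\mathcal C$ with $W=V=0$. Here $a\ne0$, since otherwise $\operatorname{cov}a=\mathbb E_\Gamma\operatorname{cov}b^\Gamma$ would force every $b^\alpha=0$. Any positive multiple of this covariance can be added to an element of $\mathcal C$. Hence $p^*=\infty$, and part 2 follows.

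If $p^*<\infty$, the EEC is bounded by part 2 and (16). Average the covariances of $(e_{k-1},\omega_{k-1},\upsilon_k,(e_k^\alpha))$ over $k=1,\dots,t$. These averages are bounded, because $\|e^\alpha_k\|\le\|\bar e_k\|$. They satisfy the first two constraints of $\mathcal C$ exactly, and the third up to $(\operatorname{cov}e_0-\operatorname{cov}e_t)/t\to0$. Their limit points lie in $\mathcal C$, which proves part 3. ∎

### F. The proof of Corollary 3

Use all four pairs in (10). Let $f$ be the stack of the $b^{(i,\{1,2\})}$, let $f+h$ be the stack of the $b^{(i,\{i\})}$, and put $k=ATa-Tf$. Then $\mathbb E_\Gamma[(b^\Gamma)^{\mathsf T}Qb^\Gamma]$ equals $f^{\mathsf T}Qf+h^{\mathsf T}\Lambda(Q)h$ plus a term bilinear in $f$ and $h$.

The multipliers $D_{\alpha\beta}$ produce any term bilinear in $f$ and $(k,h)$, together with $2h^{\mathsf T}D(Th-k)$. They can therefore be chosen so that

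$$\begin{aligned}
\Phi={}&a^{\mathsf T}(Q-T^{\mathsf T}A^{\mathsf T}SAT)a+f^{\mathsf T}(T^{\mathsf T}ST-Q)f\\
&+\big[k^{\mathsf T}Sk+2h^{\mathsf T}D(Th-k)-h^{\mathsf T}\Lambda(Q)h\big].
\end{aligned}$$

This form is positive definite by (11), and Step 1 of Appendix E gives boundedness.

For smaller probabilities $\theta_i\lambda_i$, replace $h$ in the bracket by $\Theta h$, where $\Theta$ multiplies block $i$ by an independent Bernoulli variable of mean $\theta_i$. Averaging gives the bracket for the new probabilities, with multiplier $\mathbb E(\Theta)D$. It is at least $\delta|k|^2$ for some $\delta>0$. Adding $\tfrac\delta2T^{\mathsf T}$ to the multiplier adds at least $\tfrac\delta2(|h|^2-|k|^2)$, so (11) holds again.

If $\lambda_1\lambda_2\nu^2>1$, choose $r\in(1,\nu)$ with $\lambda_1\lambda_2r^2>1$. The local sensors of Theorem 2 give

$$\mathbb E\operatorname{tr}P_t\ge\varepsilon(\lambda_1\lambda_2)^tr^{2t-2}\operatorname{tr}\Pi\to\infty.\qquad∎$$
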